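# Identifying the Byzantine Agents in a Time-Varying Network With Messages of Size $2^{O(f\log f)}\,\mathrm{poly}(N)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed hypothesis testing among $N$ mobile agents when the hypothesis to be learned includes the identities of up to $f$ Byzantine agents. A belief vector then has at least $\binom Nf$ entries, and we ask whether communication must grow at this rate. With two-way links it need not. We give an algorithm that sends $2^{O(f\log f)}N^2\log^2N$ bits per message and rules out every hypothesis that any algorithm can safely rule out. It finishes within $N-1$ rounds of meetings after the local estimates settle, and it requires no connectivity or redundancy condition. The main ingredient is a graph theorem: between two vertices of an undirected graph there is a random path that avoids each nonseparating set of at most $k$ vertices with probability $2^{-O(k\log k)}$, whatever the size of the graph. This theorem fails for directed graphs. A dependence exponential in $f$ is necessary for every algorithm.

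## I. Introduction

Wu, Carr, Bharadwaj, Xu, and Topcu [1] study a surveillance team in which some vehicles have been compromised. A compromised (bad) vehicle leaves its assigned trajectory and may lie to its neighbors. The good vehicles occasionally observe and meet one another, and they must determine which vehicles are bad. Every candidate set of bad vehicles is a hypothesis.

As noted in [1], this hypothesis set grows exponentially with the team. Even with at most $f$ bad agents, each shared belief has at least $\binom Nf$ entries. However, these hypotheses have a feature that the update rules of [1] do not use: each one specifies whose messages can be trusted. This suggests the following question.

*When the hypothesis names the bad agents, can the team learn everything that is learnable with communication whose exponent in $N$ does not grow with $f$?*

Messages can always be shortened by sending them more slowly, so we also require the number of rounds of meetings to stay polynomial in $N$.

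We answer the question affirmatively for two-way links. Each agent sends its maximum-likelihood estimate to every other agent along a fixed family of routes. The recipient tests each hypothesis against the reports whose routes that hypothesis declares trustworthy. A false hypothesis is exposed by a route that avoids both its bad set and the true one. The difficulty is to find a small family that contains such a route whenever the network does. We prove that, for connected vertices $u,v$ of any undirected graph and any $k\ge1$, some random $u$–$v$ path $P$ satisfies

$$
\Pr(P\cap F=\emptyset)\ \ge\ \bigl(14(k+1)\bigr)^{-2k} \tag{1}
$$

for every set $F$ of at most $k$ other vertices that does not separate $u$ from $v$.

**Related work.** The resilient rules of [1]–[3] exchange at least one number per hypothesis and assume redundancy in the network. Without adversaries, one bit per hypothesis suffices [4]. Akgün et al. [5] identify malicious agents using $N$ numbers per message, provided that every agent observes the trustworthiness of all its in-neighbors and the good agents are strongly connected. We assume no relation between sensing and communication. Mallick and Chebolu [6] determine the optimal error exponent when signatures are available and messages are unrestricted. We use no signatures.

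With $2f+1$ disjoint paths, reliable communication is classical [7]. For a general family of possible bad sets, the obstruction is a cut formed by two of them, and one can use a path for each pair of sets [8]. Our learnability condition is of this known type. Exponential lower bounds for non-threshold adversaries on directed graphs appear in [9].

The closest results to (1) concern replacement path coverings [10]–[12]. These preserve shortest paths of at most $L$ edges under $k$ edge faults. Their optimal size is about $\binom{L+k}{k}$ [12], which is $N^{\Theta(k)}$ for fixed $k$ and unrestricted path length. Bound (1) shows that this dependence disappears when only the connection between two vertices must be preserved. Flow augmentation [13] has a similar success probability, but concerns separating sets of edges.

We borrow several tools: cycle-space sampling [14], applied to edge faults in [15]; random separation [16]; heavy-path decomposition [17]; Kosinas's description of a depth-first search (DFS) tree after vertex failures [18]; the anti-isolation argument, credited to Marx in [19]; and the covering argument of [20].

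This paper makes three contributions. First, it proves (1). Second, it gives an algorithm that attains the exact limit of learnability with communication $2^{O(f\log f)}\mathrm{poly}(N)$, in place of the $N^{\Theta(f)}$ required by belief vectors or by one path per pair of sets. Third, it shows that the factor depending on $f$ must be $2^{\Omega(f)}$, and that the algorithm matches this on networks of bounded degree.

## II. Preliminaries and Modeling Framework

Let $\mathcal N$ be a set of $N$ agents. Agent $i$ is assigned a state path $(q_{i,t})_{t\ge1}$ in a finite set $Q$, which it follows if it is good. The assigned paths, communication ranges, and likelihood functions are common knowledge. Asymptotic expressions assume $f,k\ge2$.

### A. Hypotheses, Observations, and Source Agents

The hypothesis set $\Theta$ has $m$ elements. Each $\theta\in\Theta$ specifies a bad set $B(\theta)\subseteq\mathcal N$ with $|B(\theta)|\le f$, where $f\ge1$. The true hypothesis is $\theta^*$. In the *identification problem*, $\Theta$ consists of all sets of at most $f$ agents and $B(\theta)=\theta$. In general, $\theta$ may also describe the environment.

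At time $t$, a good agent $i$ observes $s_{i,t}$ with law $l_i(\cdot\mid\theta^*,q_{i,t})$. These laws are strictly positive on a finite alphabet. Observations are independent across agents and times.

**Definition 1** (Source agent [1]). Agent $j$ is a *source* for $\theta,\theta'$ if its assigned path visits infinitely often a state $q$ with $l_j(\cdot\mid\theta,q)\ne l_j(\cdot\mid\theta',q)$. Otherwise we write $\theta\sim_j\theta'$.

The relation $\sim_j$ is an equivalence relation.

### B. Links and Bad Agents

The assigned paths determine who hears whom at each time. We assume that links are *two-way* in the following weak sense: if $i$ hears $j$ infinitely often, then $j$ hears $i$ infinitely often. Equal communication radii ensure this.

**Definition 2** (Meeting graph and epoch). The *meeting graph* $\mathcal G$ is the undirected graph of the pairs that hear each other infinitely often along their assigned paths. An *epoch* is a time interval during which every edge of $\mathcal G$ is active in each direction.

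The graph $\mathcal G$ may be disconnected, and epochs may be arbitrarily long.

The bad agents know $\theta^*$, the algorithm, and the entire history. They may send anything, or nothing, to any agent at any time, but a recipient always knows the immediate sender. We call their joint strategy an *attack*.

### C. The Limit of Learnability

**Definition 3** (Confusion set). For a good agent $i$, let $K_i(\theta^*)$ consist of the hypotheses $\theta$ such that $i\notin B(\theta)$ and $\theta\sim_j\theta^*$ for every $j$ in the component of $i$ in $\mathcal G-(B(\theta)\cup B(\theta^*))$.

This set always contains $\theta^*$. No algorithm can safely discard any of its members.

**Lemma 1.** *Let $\theta\in K_i(\theta^*)$. For every algorithm, with any message size, there are an attack under $\theta^*$ and an attack under $\theta$ for which the two laws of agent $i$'s entire history are mutually absolutely continuous.*

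The proof is in the appendix. It follows that if agent $i$'s belief in $\theta$ vanishes almost surely under $\theta^*$ against every attack, then for some attack it also vanishes almost surely when $\theta$ is true.

## III. Routed Distributed Hypothesis Testing Algorithm

Let $u\ne v$ be vertices of a graph $H$. A set $F\subseteq V(H)\setminus\{u,v\}$ is *nonseparating* if $H-F$ contains a $u$–$v$ path.

**Definition 4** (Route cover). A *$k$-route cover* for $(u,v)$ is a family of $u$–$v$ paths, called routes, such that every nonseparating set of at most $k$ vertices is disjoint from some route.

For each ordered pair $(j,i)$ of distinct agents, fix a $2f$-route cover $\mathcal R_{j,i}$ in $\mathcal G$. It is empty if $j$ and $i$ are disconnected. As in [1], [2], each agent has a local belief (LB) $b^l_{i,t}$ and an actual belief (AB) $b^a_{i,t}$. The LB is initially uniform. Agent $i$ also keeps a register $x_i(P)\in\Theta$, initialized arbitrarily, for each route $P$ containing $i$.

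> **Algorithm 1: Routed Distributed Hypothesis Testing (RDHT), agent $i$ at time $t$**
>
> 1. Send all registers to the agents in range.
> 2. Update the LB by Bayes' rule using $s_{i,t}$. Let the *report* $\hat\theta_{i,t}$ be a maximizer of the LB.
> 3. For each route $P$ starting at $i$, set $x_i(P)=\hat\theta_{i,t}$.
> 4. For each other route $P$ containing $i$, if the predecessor of $i$ on $P$ has just sent a valid value for $P$, copy it into $x_i(P)$.
> 5. Let $C_{i,t}$ consist of the hypotheses $\theta$ such that $i\notin B(\theta)$, $\theta\sim_i\hat\theta_{i,t}$, and
> $$\theta\sim_j x_i(P)\quad\text{for all } j\ne i \text{ and all } P\in\mathcal R_{j,i}\text{ with }P\cap B(\theta)=\emptyset.$$
> 6. Let the AB be uniform on $C_{i,t}$, or on $\Theta$ if $C_{i,t}$ is empty.

Two quantities govern the reports. Let $\rho<1$ be the largest value of $\sum_s\sqrt{l_j(s\mid\theta,q)\,l_j(s\mid\theta',q)}$ over all $j,q,\theta,\theta'$ for which the two laws differ. Let $n(t)$ be the minimum, over all pairs $\theta,\theta'$ and all their sources $j$, of the number of times up to $t$ at which $j$'s two laws differ. Then $n(t)\to\infty$. We disregard the trivial case with no sources.

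**Lemma 2.** *With probability at least $1-Nm\rho^{n(t)}$, we have $\hat\theta_{j,t'}\sim_j\theta^*$ for every good agent $j$ and every $t'\ge t$.*

The proof is in the appendix.

**Theorem 1.** *With probability at least $1-Nm\rho^{n(t)}$, the following holds against every attack. At every time $t'$ by which $N-1$ consecutive epochs have elapsed since $t$, every good agent $i$ satisfies*

$$
\theta^*\in C_{i,t'}\subseteq K_i(\theta^*). \tag{2}
$$

*Hence (2) holds almost surely at all sufficiently large times. If $K_i(\theta^*)=\{\theta^*\}$, then $b^a_{i,t'}(\theta^*)=1$ from some finite time on.*

*Proof.* Assume the event of Lemma 2, which does not depend on the attack. Consider a route $P\in\mathcal R_{j,i}$ all of whose agents are good, and call a value correct if it is $\sim_j\theta^*$. The first register on $P$ is correct from time $t$ on. Once a register is permanently correct, the next one becomes permanently correct within one epoch. Hence $x_i(P)\sim_j\theta^*$ after $N-1$ epochs.

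Step 5 tests $\theta^*$ only against such routes and against $i$'s own report. Therefore $\theta^*\in C_{i,t'}$.

Now let $\theta\in C_{i,t'}$ and $F=B(\theta)\cup B(\theta^*)$. Then $i\notin F$ and $\theta\sim_i\theta^*$. Let $j\ne i$ lie in the component of $i$ in $\mathcal G-F$. Since $|F|\le2f$, some $P\in\mathcal R_{j,i}$ avoids $F$. Step 5 gives $\theta\sim_jx_i(P)$, and the first paragraph gives $x_i(P)\sim_j\theta^*$. Thus $\theta\in K_i(\theta^*)$. The almost-sure statement follows by letting $t\to\infty$. ∎

**Remark 1.** In RDHT the AB is never fed back into the update, which matters when meetings are rare. Consider the rule of [1] with two hypotheses and an uninformed agent whose LB is $(1/2,1/2)$. Between meetings, a belief $a\le1/2$ in the false hypothesis becomes $a/(a+1/2)$ at each step, so it returns toward $1/2$. At each finite time, $a$ has finitely many possible values, all in $(0,1)$. Meetings with $2f+1$ sources can therefore be scheduled infinitely often with $a>1/4$ before each one. Thus Theorem 1 of [1] needs a restriction on the gaps between meetings. We do not use that theorem.

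It remains to construct small route covers.

## IV. Routing With a Backbone

A faulty vertex of small degree is easy to avoid by sampling from the cycle space. The next lemma reduces the degrees of the faulty vertices without knowing where they are.

**Lemma 3.** *Let $u,v$ be connected in an undirected graph $H$. Let $H_0\subseteq H$, the backbone, have maximum degree at most $\Delta$, where $\Delta\ge1$, and let $r\ge1$. There is a random $u$–$v$ path $P$ such that*

$$
\Pr(P\cap F=\emptyset)\ge\bigl(2^{\Delta-1}e(2r+1)\bigr)^{-|F|}
$$

*for every $F$ such that $H-F$ has a $u$–$v$ path with at most $r|F|$ edges outside $H_0$.*

*Proof.* Declare each vertex *closed* independently with probability $\pi=1/(2r+1)$, and *open* otherwise. Let $H'$ consist of the backbone and all edges with two open ends. If $u,v$ are disconnected in $H'$, output a fixed $u$–$v$ path of $H$.

Otherwise, let $\mathcal J$ be the family of edge sets of $H'$ whose odd-degree vertices are exactly $u$ and $v$. This is a nonempty affine space over $\mathbb F_2$. Choose $J\in\mathcal J$ uniformly. Each component of $J$ has an even number of odd-degree vertices, so $J$ contains a $u$–$v$ path. Output one.

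Fix $F$ as in the statement, let $k=|F|$, and let $P_F$ be the corresponding path. Consider the event that all of $F$ is closed and all ends of non-backbone edges of $P_F$ are open. These two vertex sets are disjoint, so the event has probability at least

$$
\pi^k(1-\pi)^{2rk}\ge\bigl(e(2r+1)\bigr)^{-k}.
$$

Condition on any $H'$ arising from this event. It contains $P_F$, and each $z\in F$ has degree at most $\Delta$ in it. Since $z$ has even degree in every member of $\mathcal J$, the absence of all edges at $z$ is expressed by at most $\Delta-1$ linear equations on $\mathcal J$. The equations for all $z\in F$ have a common solution, namely $E(P_F)$. Hence they hold with probability at least $2^{-(\Delta-1)k}$. ∎

**Example 1.** Suppose $H$ has a spanning tree of maximum degree $\Delta\ge2$, and take it as the backbone. Deleting $k$ vertices leaves at most $(\Delta-1)k+1$ pieces of the tree. If $u,v$ remain connected, they are joined by a path that enters each piece at most once and uses tree edges inside it. Lemma 3 applies with $r=\Delta-1$ and gives probability at least $(2^\Delta e\Delta)^{-k}$.

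A general graph has no such tree, so we extract the backbone from a DFS tree.

**Definition 5** (Rank, or Strahler number). In a rooted tree, a vertex without children has rank $0$. If the largest rank among the children of a vertex is $h$, the vertex has rank $h$ when exactly one child attains it, and $h+1$ otherwise. The rank of the tree is the rank of its root.

By induction, a tree of rank $h$ has at least $2^h$ vertices.

**Lemma 4.** *Let $H$ be connected and have a DFS tree $T$ of rank $h$ rooted at $u$. Then some random $u$–$v$ path avoids each nonseparating set $F$ with probability at least $(44(h+1))^{-|F|}$.*

*Proof.* Join each vertex that has children to one child of largest rank. These edges form a backbone of maximum degree at most $2$. Ranks never increase down the tree, and they strictly decrease along each non-backbone tree edge. Every path in $T$ therefore has at most $2h$ non-backbone edges.

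Let $F$ be nonseparating with $k=|F|\ge1$, the case $k=0$ being trivial. Following [18], call a component of $T-F$ *internal* if it contains the parent of a vertex of $F$, and *hanging* otherwise. There are at most $k$ internal components, and the component of $u$ is one of them. A hanging component contains all descendants of its vertices. Every edge of $H$ joins an ancestor to a descendant in $T$, so no edge joins two hanging components.

Contract the components of $T-F$ in $H-F$, and take a simple path from the component of $u$ to that of $v$. It starts at an internal component and never visits two hanging components consecutively. Thus it visits at most $2k$ components. Crossing each of them along $T$ gives a $u$–$v$ path in $H-F$ with at most

$$
2k\cdot2h+(2k-1)\le(4h+2)k
$$

non-backbone edges. Apply Lemma 3 with $\Delta=2$ and $r=4h+2$, and note that $2e(8h+5)\le44(h+1)$. ∎

**Theorem 2.** *Let $u,v$ be connected in an undirected graph with $N$ vertices. One can sample in polynomial time a $u$–$v$ path that avoids each nonseparating set $F$ with probability at least $(44(1+\log_2N))^{-|F|}$.*

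*Proof.* Apply Lemma 4 to the component of $u$, where $h\le\log_2N$. To sample $J$, take a spanning forest of $H'$ and choose the other edges by fair coins. The degree parities then determine the forest edges. ∎

## V. Routing Independently of the Team Size

The factor $\log N$ in Theorem 2 comes only from the rank. We now show that deleting unnecessary edges bounds the rank in terms of $k$ alone.

**Definition 6** (Critical graph). A graph $H$ is *$k$-critical* for $(u,v)$ if, for every edge $e$, some set of at most $k$ vertices is nonseparating in $H$ but not in $H-e$.

We need one known result. For nonadjacent vertices $z,\sigma$, a *$z$–$\sigma$ separator* is a set $X$ of other vertices that meets every $z$–$\sigma$ path. Let $R(X)$ be the set of vertices reachable from $z$ after $X$ is deleted. A separator $X$ is *important* if it is inclusion-minimal and no separator $X'$ has $|X'|\le|X|$ and $R(X')\supsetneq R(X)$.

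**Lemma 5** ([21], [22]). *There are at most $4^\kappa$ important $z$–$\sigma$ separators of size at most $\kappa$.*

For every separator $X$ there is an important separator $X'$ with $|X'|\le|X|$ and $R(X')\supseteq R(X)$. Indeed, among the separators with these two properties, choose one with maximal $R(X')$ and then with minimum size.

**Lemma 6.** *Every rooted tree $T$ contained in a $k$-critical undirected graph $H$ has rank at most $4(k+1)^2$.*

*Proof.* Put $w=4k+4$ and $D=(k+1)w$, and suppose that $T$ has rank at least $D+1$. We will find many vertices, each of which can be reached from one terminal while all the others are cut off. Lemma 5 will show that there cannot be so many.

*Step 1: choosing edges.* A vertex of rank at least $h\ge1$ has two incomparable descendants of rank at least $h-1$. We can therefore choose vertices $y_x$, indexed by the binary strings $x$ of length at most $D$, such that $y_{x0}$ and $y_{x1}$ are incomparable descendants of $y_x$, and $y_x$ has rank at least $D+1-|x|$. Let $T_x$ be the vertex set of the subtree rooted at $y_x$.

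For $|x|=D$, let $e_x$ be an edge from $y_x$ to a child. Let $F_x$ be the set given by Definition 6 for $e_x$, and put $H_x=H-F_x-e_x$. The terminals $u,v$ lie in different components of $H_x$, and each of these two components contains one end of $e_x$.

*Step 2: finding a part of the tree without faults.* Write $x[j]$ for the prefix of $x$ of length $jw$. The sets

$$
W_{x,j}=T_{x[j-1]}\setminus T_{x[j]},\qquad j=1,\dots,k+1,
$$

are disjoint, so one of them misses $F_x$. That set is connected in $T$ and contains neither end of $e_x$. It therefore lies in a single component of $H_x$, and this component omits some terminal $z\in\{u,v\}$. Label $x$ with such a pair $(j,z)$.

Some label $(j,z)$ is carried by at least a $1/(2k+2)$ fraction of the strings of length $D$. By averaging, the same is true among the extensions of some prefix of length $(j-1)w$. Hence there are strings $x_1,\dots,x_d$ with label $(j,z)$, with a common prefix of length $(j-1)w$, and with distinct prefixes of length $jw$, where

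$$
d\ge\frac{2^w}{2k+2}\ge2. \tag{3}
$$

Let $c_a$ be the end of $e_{x_a}$ that is reachable from $z$ in $H_{x_a}$. For $a'\ne a$ we have $c_{a'}\in T_{x_{a'}[j]}\subseteq W_{x_a,j}$. Thus $c_{a'}$ is not reachable from $z$ in $H_{x_a}$. In particular, $c_1,\dots,c_d$ are distinct and different from $z$.

*Step 3: counting.* Add to $H$ a new vertex $\sigma$ adjacent to $c_1,\dots,c_d$. Deleting $c_a$ also deletes $e_{x_a}$, so $X_a=F_{x_a}\cup\{c_a\}$ is a $z$–$\sigma$ separator of size at most $k+1$. A path from $z$ to $c_a$ in $H_{x_a}$ shows that $c_a$ has a neighbor in $R(X_a)$.

Choose an important separator $X'_a$ with $|X'_a|\le k+1$ and $R(X'_a)\supseteq R(X_a)$. It must contain $c_a$, since $c_a$ is adjacent both to $R(X'_a)$ and to $\sigma$. Lemma 5 now gives $d\le(k+1)4^{k+1}$. Together with (3) and $k+1\le2^k$, this yields

$$
2^{4k+4}=2^w\le2(k+1)^24^{k+1}\le2^{4k+3},
$$

a contradiction. ∎

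**Theorem 3.** *Let $u,v$ be connected in an undirected graph $G$ with $N$ vertices, and let $k\ge1$. Some random $u$–$v$ path satisfies (1) for every nonseparating set $F$ with $|F|\le k$. Moreover, $(u,v)$ has a $k$-route cover of size at most $\lceil k\,(14(k+1))^{2k}\ln N\rceil$.*

*Proof.* Let $H$ be an edge-minimal spanning subgraph of $G$ in which all nonseparating sets of size at most $k$ remain nonseparating. Then $H$ is $k$-critical. By Lemma 6, a DFS tree of the component of $u$ in $H$, rooted at $u$, has rank $h\le4(k+1)^2$. Apply Lemma 4 to this component and to the part of $F$ inside it. Since $44(h+1)\le(14(k+1))^2$, we obtain (1).

Write $p$ for the right side of (1), and draw $M=\lceil p^{-1}k\ln N\rceil$ independent paths. There are fewer than $N^k$ relevant sets $F$. Each one meets all $M$ paths with probability at most $e^{-pM}\le N^{-k}$. Some outcome is therefore a route cover. ∎

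**Theorem 4.** *On every network with two-way links, RDHT achieves the guarantee of Theorem 1 with messages of at most*

$$
N^2\,\bigl\lceil 2f\,(28f+14)^{4f}\ln N\bigr\rceil\,\lceil\log_2m\rceil
$$

*bits. For the identification problem, this is $2^{O(f\log f)}N^2\log^2N$. If every component of $\mathcal G$ has a spanning tree of bounded degree, then $2^{O(f)}N^2\log^2N$ bits suffice for that problem.*

*Proof.* Apply Theorem 3 with $k=2f$ to each connected ordered pair of agents. A message lists at most one hypothesis per route, in a fixed order. In the identification problem, $m\le(N+1)^f$. For the last claim, use the probability from Example 1 in the sampling argument of Theorem 3. ∎

**Remark 2.** The routes are computed once, offline, and may be revealed to the bad agents. The graph $H$ in Theorem 3 can be found by exhaustive search. Theorem 2 avoids this search at the price of $(O(\log N))^{2f+1}$ routes per pair. Theorem 4 bounds communication only: a direct implementation of Steps 2 and 5 still enumerates $\Theta$.

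## VI. Case Studies

We analyze two networks that show the limits of these results.

### A. A Layered Network

*Setting.* Let $f=2L+1\ge3$. Take layers $V_0,\dots,V_{2L+1}$, where $V_0=\{a\}$, $V_{2L+1}=\{i\}$, and every other layer has two relay agents. Consecutive layers are completely joined by permanent two-way links. One further agent $y$ has no links. The maximum degree is at most $4$.

Agent $a$ observes whether $y$ is bad, and agent $i$ observes the status of every agent except $y$. Each reading is flipped independently with probability $1/3$. The other agents observe nothing informative.

In the identification problem, let $\Theta_0$ consist of the bad sets made of one relay from each of the $2L$ middle layers, with or without $y$. Every $\theta^*\in\Theta_0$ has $K_i(\theta^*)=\{\theta^*\}$. Indeed, $i$ is itself a source unless $\theta$ and $\theta^*$ differ only at $y$. In that case $a$ is a source, and the good relays join it to $i$.

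**Theorem 5.** *Consider any algorithm, possibly with private randomness, whose messages come from an alphabet of size $2^\beta$, with silence counted as a symbol. Suppose that, for every $\theta^*\in\Theta_0$ and every attack, agent $i$ names $\theta^*$ at time $\tau$ with probability at least $0.9$. Then $\beta\tau\ge2^{(f-5)/2}$.*

*Proof.* Take the universal cover of the layered graph. This is a tree whose vertices are copies of agents, in which the neighbors of each copy correspond bijectively to the neighbors of its original. Run the algorithm at every copy, with independent coins and observation noise.

Fix a tree edge $\varepsilon$ lying over a link between $V_L$ and $V_{L+1}$. Following decreasing layers from its first end reaches $d=2^{L-1}$ copies $a_1,\dots,a_d$ of $a$. Following increasing layers from its second end reaches $d$ copies $i_1,\dots,i_d$ of $i$. The tree path $P_j$ from $a_j$ to $i_j$ crosses $\varepsilon$ and has one vertex in each layer.

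Let $X_1,\dots,X_d$ be independent fair bits. Give $a_j$ observations according to which $y$ has status $X_j$. Give $i_j$ observations according to which the bad agents other than $y$ are exactly the relays with no copy on $P_j$. Give all other copies fixed admissible observation laws.

For each value of $X$, the agents on $P_j$ undergo a legal execution under a hypothesis in $\Theta_0$. Indeed, every neighbor of $P_j$ off the path is a copy of a bad relay, and the bad relays can simulate the finite part of the tree that matters by time $\tau$. Hence the output of $i_j$ gives a guess $\hat X_j$ that equals $X_j$ with probability at least $0.9$.

All these guesses are determined by the $\tau$ messages sent across $\varepsilon$ toward the copies $i_j$, together with randomness on their side that is independent of $X$. Writing $h_2$ for binary entropy, Fano's inequality gives

$$
\beta\tau\ge I(X;\hat X)\ge\sum_{j=1}^d I(X_j;\hat X_j)\ge d\,(1-h_2(0.1))\ge2^{L-2}. \qquad∎
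$$

On this network, $\rho$ is an absolute constant, $n(t)=t$, and an epoch is one step. Theorems 1 and 4 therefore give $\beta\tau=2^{O(f)}$ for RDHT, so the optimum is $2^{\Theta(f)}$.

### B. A Network With One-Way Links

Consider a directed ladder with vertices $p_1,\dots,p_n,r_1,\dots,r_n$ and arcs $p_j\to p_{j+1}$, $r_j\to r_{j+1}$, and $p_j\to r_j$. Every path from $p_1$ to $r_n$ uses exactly one rung $p_j\to r_j$. The path through rung $j$ is the only one that avoids $\{p_{j+1},r_{j-1}\}$, where nonexistent vertices are omitted.

Join $f$ such ladders in series, by an arc from each $r_n$ to the next $p_1$, so that $N=2fn$. Each of the $n^f$ end-to-end paths is then the only path that avoids some set of at most $2f$ vertices. Every $2f$-route cover therefore has at least $(N/2f)^f$ members, and Theorem 3 has no directed analogue. This bound applies to route covers and does not exclude other algorithms.

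## VII. Conclusion

When a hypothesis names the bad agents, it can be tested along the routes that it declares trustworthy. In an undirected network, $2^{O(f\log f)}\log N$ routes per pair of agents serve all hypotheses at once. The team can thus learn everything that is learnable with communication whose exponent in $N$ is independent of $f$.

Two questions remain open. We do not know whether the probability in (1) can be raised to $2^{-O(k)}$ on all undirected graphs, which would close the gap between Theorems 4 and 5. We also do not know whether relays that recode their messages can achieve a bound like that of Theorem 4 over one-way links.

## References

[1] B. Wu, S. Carr, S. Bharadwaj, Z. Xu, and U. Topcu, "Byzantine-resilient distributed hypothesis testing with time-varying network topology," arXiv:2008.00164, 2020.

[2] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience," *IEEE Trans. Autom. Control*, 2021.

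[3] L. Su and N. H. Vaidya, "Defending non-Bayesian learning against adversarial attacks," *Distrib. Comput.*, 2019.

[4] S. Sundaram and A. Mitra, "Distributed hypothesis testing and social learning in finite time with a finite amount of communication," arXiv:2004.01306, 2020.

[5] O. E. Akgün, A. K. Dayı, S. Gil, and A. Nedić, "Learning trust over directed graphs in multiagent systems," arXiv:2212.02661, 2022.

[6] A. Mallick and I. Chebolu, "What information survives authenticated Byzantine communication?" arXiv:2611.30473, 2026.

[7] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, 1982.

[8] M. V. N. A. Kumar, P. R. Goundan, K. Srinathan, and C. Pandu Rangan, "On perfectly secure communication over arbitrary networks," *PODC*, 2002.

[9] K. Srinathan, C. Pandu Rangan, and R. Kumaresan, "On exponential lower bound for protocols for reliable communication in networks," *ICITS*, 2007.

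[10] O. Weimann and R. Yuster, "Replacement paths and distance sensitivity oracles via fast matrix multiplication," *ACM Trans. Algorithms*, 2013.

[11] Karthik C. S. and M. Parter, "Deterministic replacement path covering," *ACM Trans. Algorithms*, 2024.

[12] D. Bilò, K. Choudhary, S. Cohen, and M. Schirneck, "Near-optimal replacement path coverings," arXiv:2608.07124, 2026.

[13] E. J. Kim, S. Kratsch, M. Pilipczuk, and M. Wahlström, "Flow-augmentation II: Undirected graphs," arXiv:2007.09018, 2020.

[14] D. Pritchard and R. Thurimella, "Fast computation of small cuts via cycle space sampling," *ACM Trans. Algorithms*, 2011.

[15] M. Dory and M. Parter, "Fault-tolerant labeling and compact routing schemes," *PODC*, 2021.

[16] L. Cai, S. M. Chan, and S. O. Chan, "Random separation: A new method for solving fixed-cardinality optimization problems," *IWPEC*, 2006.

[17] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, 1983.

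[18] E. Kosinas, "Connectivity queries under vertex failures: Not optimal, but practical," arXiv:2305.01756, 2023.

[19] M. Pilipczuk and M. Wahlström, "Directed multicut is W[1]-hard, even for four terminal pairs," *ACM Trans. Comput. Theory*, 2018.

[20] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, 1986.

[21] J. Chen, Y. Liu, and S. Lu, "An improved parameterized algorithm for the minimum node multiway cut problem," *Algorithmica*, 2009.

[22] D. Marx and I. Razgon, "Fixed-parameter tractability of multicut parameterized by the size of the cutset," *SIAM J. Comput.*, 2014.

## Appendix

### A. Proof of Lemma 1

We adapt the standard two-world simulation [7], [8]. Write $B=B(\theta^*)$ and $B'=B(\theta)$, and let $A$ be the component of $i$ in $\mathcal G-(B\cup B')$. Choose a time $t_0$ after which only edges of $\mathcal G$ are active and each assigned path uses only states that it visits infinitely often. After $t_0$, the observations of agents in $A$ have the same law under both hypotheses.

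Construct an auxiliary system as follows. Through time $t_0$, all $N$ agents run the algorithm on the assigned links. Afterwards, the agents of $A$ continue unchanged. Each agent outside $A\cup B$ continues as a *first copy*, and each agent outside $A\cup B'$ continues as a *second copy*. An agent outside $A\cup B\cup B'$ thus has two copies, which start from the same internal state. First copies observe according to $\theta^*$, and second copies according to $\theta$. Over the active links:

- first copies hear $A$ and the first copies;
- second copies hear $A$ and the second copies;
- agents of $A$ hear $A$, the first copies of $B'\setminus B$, and the second copies of $B\setminus B'$.

All other senders appear silent.

Suppose the observations through $t_0$ are drawn according to $\theta^*$. The agents of $A$ and the first copies are then exactly the good agents under $\theta^*$. Every neighbor of $A$ outside $A$ lies in $B\cup B'$, so all messages between these good agents are delivered correctly. The agents of $B$ can simulate the rest of the system. This is therefore a legal execution under $\theta^*$.

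Symmetrically, drawing the observations through $t_0$ according to $\theta$ gives a legal execution under $\theta$, whose good agents are $A$ and the second copies.

The two experiments differ only in the law of finitely many observations, and both laws have full support. Hence the laws of the whole system, and in particular those of agent $i$'s history, are mutually absolutely continuous. ∎

### B. Proof of Lemma 2

Fix a good agent $j$ and a hypothesis $\theta\not\sim_j\theta^*$, and set

$$
Z_t=\prod_{t'=1}^{t}\sqrt{\frac{l_j(s_{j,t'}\mid\theta,q_{j,t'})}{l_j(s_{j,t'}\mid\theta^*,q_{j,t'})}}.
$$

The factors are independent. Each has mean at most $1$, and at most $\rho$ when the two laws differ. Thus $Z_t$ is a nonnegative supermartingale with $\mathbb EZ_t\le\rho^{n(t)}$. The maximal inequality gives

$$
\Pr(Z_{t'}\ge1\text{ for some }t'\ge t)\le\rho^{n(t)}.
$$

Since the initial LB is uniform, $\theta$ can maximize $b^l_{j,t'}$ only if $Z_{t'}\ge1$. A union bound over the at most $Nm$ pairs $(j,\theta)$ completes the proof. ∎
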